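# ON THE POSSIBLE ORDERS OF THE BIAS OF THE KERNEL REGRESSION ESTIMATE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Nadaraya–Watson estimate on $R^d$ with a nonnegative, compactly supported radial kernel whose profile has bounded variation. Neither the regression function nor the design is assumed smooth. At almost every point where the design has a positive finite density, the smoothing bias can vary regularly in the bandwidth only with index $0,2,4,\ldots$. Each of these indices occurs in a suitable dimension, and on the line exactly $0$, $2$ and $4$ occur. If $EY^2<\infty$ and $h=vn^{-\kappa}$ with $0<\kappa<1/d$, then at almost every such point the standardized error can have a noncentral limit law only when $\kappa=1/(d+4l)$ for an integer $l\ge1$. On the line only $\kappa=1/5$ and $\kappa=1/9$ remain.

*Key words and phrases:* Kernel regression, bias, regular variation, almost everywhere properties, asymptotic normality, bandwidth selection.

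## 1. Introduction

Let $(X_1,Y_1),\ldots,(X_n,Y_n)$ be independent copies of $(X,Y)\in R^d\times R$, where $E|Y|<\infty$. Write $\mu$ for the law of $X$ and $m(x)=E\{Y\mid X=x\}$. The kernel estimate and its deterministic counterpart are

$$\hat m(x)=\frac{\sum_i Y_iK((x-X_i)/h)}{\sum_i K((x-X_i)/h)},\qquad m_h(x)=\frac{E\{m(X)K((x-X)/h)\}}{EK((x-X)/h)},$$

with $0/0=0$. We call $m_h(x)-m(x)$ the bias.

Pawlak (1991) proved that $\hat m(x)-m_h(x)$ is asymptotically normal almost everywhere, without any smoothness of $m$ or $\mu$. To select a bandwidth one also needs the bias, and here he turned to individual points. If $d=1$, the design is smooth and $m$ has a corner at $x$, his formula (3.6) states that for $h=vn^{-1/3}$

$$n^{1/3}(\hat m(x)-m(x))\to N(v\gamma(x),\sigma_0^2(x)/v)\tag{1.1}$$

in distribution. He chose $v$ to minimize a moment of this law, and suggested treating other singularities in the same way.

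Such a rule needs $\gamma(x)\ne0$, and a function has only countably many corners. We ask whether the bias part of the theory can also be made to hold almost everywhere. Is there a distribution, however irregular, whose bias behaves like $\gamma(x)h$, or like $\gamma(x)h^{\alpha(x)}$ with another nonclassical exponent, on a set of positive measure?

For the radial kernels of Section 2, and on the absolutely continuous part of the design, we show that only even integer exponents are possible. This is also best possible. With a nonnegative kernel, a suitable design gives a bias of exact order $h^{2d}$ almost everywhere. In dimension one we determine all the possible orders. Earlier work is compared with these results at the end of Section 3.

## 2. Preliminaries

The norm $|\cdot|$ is Euclidean, $S_{x,h}$ is the ball with center $x$ and radius $h$, and $\lambda$ is Lebesgue measure. Throughout the paper

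$$K(u)=H(|u|),\qquad H\ge0\text{ has bounded variation},\qquad H(r)=0\text{ for }r>1,\qquad \int K=1.\tag{2.1}$$

This includes the window, triangular and Epanechnikov kernels. For a kernel $\phi$ we write $\phi_h(u)=h^{-d}\phi(u/h)$.

Let $\mathcal X$ be the set where $f(x)=\lim_{h\to0}\mu(S_{x,h})/\lambda(S_{x,h})$ exists and lies in $(0,\infty)$. It carries the absolutely continuous part of $\mu$, and on it $\mu$ and $\lambda$ have the same null sets. Up to a $\mu$-null set it is the set $\{\varphi\ne0\}$ in Corollaries 3.4, 3.5 and 3.10 of Pawlak (1991). The measure $\mu$ may have a singular part.

Call $x\in\mathcal X$ a *Lebesgue point* of a Borel function $g\in L^1(\mu)$ if $g\mu-g(x)f(x)\lambda$ has total variation $o(h^d)$ on $S_{x,h}$. Almost all points of $\mathcal X$ have this property. At such a point

$$\phi_h*(g\mu)(x)\to g(x)f(x)\int\phi\qquad\text{as }h\to0,\tag{2.2}$$

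whenever $|\phi(u)|\le C(1+|u|)^{-d-1}$. The same holds for periodic measures.

We say that the bias *has order $\alpha$ at $x$* if it is nonzero and of constant sign for small $h$, and

$$\frac{m_{sh}(x)-m(x)}{m_h(x)-m(x)}\to s^\alpha\qquad\text{as }h\to0,\text{ for every }s>0.$$

For example, a bias asymptotic to $\gamma h^\alpha|\log h|^c$, with $\gamma\ne0$, has order $\alpha$.

The first lemma is a version of Pawlak's Corollary 3.8.

**LEMMA 2.1.** *Let $EY^2<\infty$ and $\sigma_0^2(x)=\operatorname{var}(Y\mid X=x)\int K^2/f(x)$. For almost all $x\in\mathcal X$, and every sequence with $h\to0$ and $nh^d\to\infty$,*

$$(nh^d)^{1/2}(\hat m(x)-m_h(x))\to N(0,\sigma_0^2(x))\quad\text{in distribution}.$$

PROOF. Put $g_c(x)=E\{(1+Y^2)I_{\{|Y|>c\}}\mid X=x\}$ for $c=1,2,\ldots$. Let $x$ be a Lebesgue point of $1$, $m$, $E\{Y^2\mid X=\cdot\}$ and all $g_c$, with $g_c(x)\to0$. The variable $\xi=(Y-m_h(x))K((x-X)/h)$ is centered, and $h^{-d}E\xi^2\to f^2(x)\sigma_0^2(x)$. For all $\epsilon>0$ and all $c$,

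$$\limsup h^{-d}E\{\xi^2I_{\{\xi^2>\epsilon nh^d\}}\}\le Cg_c(x).$$

Thus Lindeberg's theorem applies. Finally, $(nh^d)^{-1}\sum_iK((x-X_i)/h)\to f(x)$ in probability. ∎

The next lemma builds a band-limited kernel out of dilates of $K$. Comparing kernels by dividing their transforms is a classical device; see Shapiro (1968). Here the Mellin transform of $H$ may have infinitely many zeros, which have to be cancelled.

**LEMMA 2.2.** *Let $q\ge1$ be an integer. There is a real smooth radial function $\theta$ with $\int\theta=1$, whose Fourier transform is supported in the unit ball, such that $|\partial^\beta\theta(u)|\le C_\beta(1+|u|)^{-d-1}$ for all $\beta$ and, for $0\le j\le q$ and $u\ne0$,*

$$\Delta^j\theta(u)=\int_0^\infty K(u/s)\,w_j(s)\frac{ds}{s},\qquad |w_j(s)|\le C\min(s^{-1/2},s^{-d-q}).\tag{2.3}$$

*For $0<\alpha<q$, the numbers $e_j(\alpha)=\int_0^\infty s^{d+\alpha-1}w_j(s)\,ds$ satisfy:*

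(a) *$e_0(\alpha)>0$.*

(b) *If $\alpha$ is an even integer, then $e_j(\alpha)>0$ for $2j\le\alpha$ and $e_j(\alpha)=0$ for $2j>\alpha$.*

(c) *If $\alpha$ is not an even integer, then $e_j(\alpha)\ne0$ for $2j>\alpha$.*

PROOF. The function $F(z)=\int_0^1H(r)r^{z-1}dr$ is analytic and bounded by some $M$ in $\Re z>1/8$, and is positive for real $z$. Set

$$S=\{1/2\le\Re z\le d+q\},\qquad S'=\{1/4<\Re z<d+q+1\},\qquad A=2d+4q+4.$$

We first construct a bounded analytic function in $\Re z<A$ that is dominated by $F$ on $S$. We use the standard facts on Blaschke products and logarithmic integrals (Garnett (1981), Chapter II).

The zeros $z_\nu$ of $F$ in $S'$, counted with multiplicity, satisfy $\sum(1+|z_\nu|^2)^{-1}<\infty$ by the Blaschke condition. Let $\Pi_+$ and $\Pi_-$ be the Blaschke products with these zeros in $\Re z>1/8$ and $\Re z<A$, respectively. On $S'$,

$$|\Pi_-(z)|=\prod_\nu\frac{|z-z_\nu|}{|z+\bar z_\nu-2A|}\le\prod_\nu\frac{|z-z_\nu|}{|z+\bar z_\nu-1/4|}=|\Pi_+(z)|.$$

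The function $U=\log|M\Pi_+/F|$ is nonnegative and harmonic in $S'$, and $\int U(1/2+\mathrm i\tau)(1+\tau^2)^{-1}d\tau<\infty$. By Harnack's inequality, $U(x+\mathrm iy)\le CU(1/2+\mathrm i\tau)$ when $x+\mathrm iy\in S$ and $|\tau-y|\le1$. Hence, for a large constant $C'$, the function

$$W(x+\mathrm iy)=C'\int\frac{(A-x)\,U(1/2+\mathrm i\tau)}{(A-x)^2+(y-\tau)^2}\,d\tau$$

dominates $U$ on $S$. It is nonnegative and harmonic in $\Re z<A$. Let $W^*$ be a harmonic conjugate, and put

$$\Phi=\Pi_-e^{-W-\mathrm iW^*},\qquad \Psi_0(z)=\Phi(z)\overline{\Phi(\bar z)}.$$

Then $|\Psi_0|\le1$, $\Psi_0$ is positive on the real axis, and $\Psi_0/F$ is analytic in $S'$ and bounded on $S$.

Now let

$$\Psi(z)=(A-z)^{-2}\prod_{j=0}^q\Psi_0(z+2j),\qquad p(r)=\frac1{2\pi}\int\Psi(x+\mathrm iy)r^{-x-\mathrm iy}dy.$$

The last integral is real, does not depend on $x\le d+q+2$, and has modulus at most $r^{-x}$. Letting $x\to-\infty$ shows that $p=0$ on $(0,1)$. Also $|p(r)|\le r^{-d-q-2}$.

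Choose a nonzero radial Schwartz function $\psi\ge0$ whose transform $\hat\psi$ is nonnegative and supported in the unit ball. The self-convolution of a nonnegative radial bump serves as $\hat\psi$. Define

$$\theta(u)=c\int_1^\infty\psi(u/r)p(r)\frac{dr}r,\qquad c^{-1}=\Psi(d)\int\psi.$$

Since only $r\ge1$ occurs, $\theta$ has the required spectrum, and all its derivatives are $O((1+|u|)^{-d-q-1})$.

Let $\tilde\psi_j$ be the Mellin transform of the profile of $\Delta^j\psi$; it is bounded on $S$. The profile of $\Delta^j\theta$ has Mellin transform $c\Psi(z-2j)\tilde\psi_j(z)$. As $\Psi(z-2j)$ contains the factor $\Psi_0(z)$, the quotient

$$c\Psi(z-2j)\tilde\psi_j(z)/F(z)$$

is analytic in $S'$ and is $O(|z|^{-2})$ on $S$. Let $w_j$ be its inverse Mellin transform. Integrating along the two edges of $S$ gives the bound in (2.3). The two sides of the identity in (2.3) are continuous in $|u|>0$ and have the same Mellin transform, so they agree.

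Evaluating the quotient at $z=d+\alpha$ shows that $e_j(\alpha)$ is a positive multiple of $\int|u|^\alpha\Delta^j\psi(u)\,du$. This gives (a), and integration by parts gives (b). For (c) we use

$$\int|u|^\alpha\Delta^j\psi(u)\,du=\frac{(-1)^j2^\alpha\Gamma((d+\alpha)/2)}{\pi^{d/2}\Gamma(-\alpha/2)}\int|\xi|^{2j-d-\alpha}\hat\psi(\xi)\,d\xi.$$

This is Parseval's formula for $-d<\alpha<0$, and it extends analytically to $-d<\alpha<2j$. The right side vanishes only for $\alpha=0,2,4,\ldots$. ∎

A *rational function of degree at most $N$* will mean a quotient of real trigonometric polynomials on the torus $[-\pi,\pi)^d$, each of degree at most $N\ge1$ in every variable.

From now on $t$ tends to zero through the values $2^{-n}$, and $D_i=t\partial_i$. A sequence $r_t$ is *tame* if $r_t$ is rational of degree $O(1/t)$. Sums, products, quotients and the operators $D_i$ preserve tameness.

**LEMMA 2.3.** *Let $E$ be a subset of the torus of positive measure. All limits below are finite and are taken in measure on $E$.*

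(a) *If $r$ is rational of degree at most $N$ and $|\beta|=k\ge1$, then $|\partial^\beta r|\le N^k\Lambda|r|$ almost everywhere, for a function $\Lambda\ge0$ with $\int\Lambda^{1/(2k)}\le C(d,k)$.*

(b) *If $r_t$ is tame and converges, then $D_ir_t\to0$.*

(c) *Let $B_t$ be measurable functions on $E$ such that $B_{2t}/B_t$ has a nowhere vanishing limit. Suppose that $Z_t/B_t$ has a nowhere vanishing limit for some tame $Z_t$. If $r_t$ is tame and $r_t/B_t$ converges, then $D^\beta r_t/B_t\to0$ for every $\beta\ne0$.*

Part (a) is a form of the classical estimate for logarithmic derivatives; compare Macintyre and Fuchs (1940). The use of Bernstein-type inequalities on measurable sets goes back to Privalov.

PROOF. (a) On almost every line parallel to the $i$-th axis, a nonzero trigonometric polynomial has the form $P=cz^l\prod_{\nu=1}^n(z-z_\nu)$, with $z=e^{\mathrm ix_i}$, $|l|\le N$ and $n\le2N$. Therefore

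$$\frac{\partial_iP}{\mathrm iP}=l+\frac n2+\frac12\sum_{|z_\nu|<1}\frac{1+z_\nu\bar z}{1-z_\nu\bar z}-\frac12\sum_{|z_\nu|\ge1}\frac{z_\nu+z}{z_\nu-z}.$$

Each sum, as a function of $\bar z$ or of $z$, is the boundary value of an analytic function $g$ in the disc with $\Re g\ge0$ and $0\le g(0)\le2N$. Since $|g|^{1/2}\le\sqrt2\,\Re g^{1/2}$, the mean value property and Fatou's lemma give $\int|\partial_iP/P|^{1/2}\le CN^{1/2}$.

Applying this to the numerator and denominator of $r$ proves the case $k=1$. In general, unless $\partial^\beta r\equiv0$, write $\partial^\beta r/r$ as a product of $k$ logarithmic derivatives and use Hölder's inequality.

(b) Fix $\eta,\delta>0$ and write $r_t=P/Q$. On almost every line parallel to the $i$-th axis, the set $\{Q\ne0,\ |D_ir_t|>\eta\}$ consists of at most $C/t$ intervals. Indeed, their endpoints are zeros of $Q$ or of $t(P'Q-PQ')\pm\eta Q^2$, and the latter polynomials are nonzero because $r_t$ is periodic. On each interval $r_t$ is monotone.

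Let $y_t$ be the vector of length $\delta t$ in direction $i$. After the last $\delta t$ of each interval is discarded, a set of total measure at most $C\delta$, we have

$$|D_ir_t(x)|>\eta\quad\Longrightarrow\quad|r_t(x+y_t)-r_t(x)|\ge\eta\delta.$$

But $r_t(\cdot+y_t)-r_t\to0$ in measure on $E$. This follows from continuity of translation in measure, applied to $I_E$ and $I_E\lim r_t$. Hence $\limsup\lambda\{x\in E:|D_ir_t|>\eta\}\le C\delta$. Let $\delta\to0$.

(c) Let $s$ be a fixed power of $2$. The tame sequence $Z_{st}/Z_t$ has a nowhere vanishing limit, so (b) gives

$$\frac{t\partial_iZ_{st}}{Z_{st}}-\frac{t\partial_iZ_t}{Z_t}\to0.$$

The degree of $Z_{st}$ is at most $C/(st)$. By (a), the first term exceeds $\eta$ in modulus on a set of measure at most $C(s\eta)^{-1/2}$. Letting $s\to\infty$ yields $D_iZ_t/Z_t\to0$. By (b) again,

$$D_ir_t/Z_t=D_i(r_t/Z_t)+(r_t/Z_t)\,D_iZ_t/Z_t\to0.$$

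Higher derivatives follow by induction. ∎

## 3. Main results

Condition (2.1) is assumed in all statements. In the first theorem the order may vary with $x$.

**THEOREM 3.1.** *Let $\mu$ be arbitrary and $E|Y|<\infty$.*

(a) *At almost every $x\in\mathcal X$ at which the bias has an order, that order is one of $0,2,4,\ldots$.*

(b) *If $d=1$, it is almost everywhere one of $0,2,4$. If $X$ is uniform on an open subset of $R^d$, it is almost everywhere $0$ or $2$.*

(c) *Take $d+1$ regression functions in $L^1(\mu)$. The points of $\mathcal X$ at which their biases have pairwise distinct orders, all greater than $2$, form a null set.*

**THEOREM 3.2.** *For each $\alpha\in\{0,2,\ldots,2d\}$, and also for $\alpha=4$ when $d=1$, there is a distribution with $m$ bounded and $\mu(\mathcal X)>0$ whose bias has order $\alpha$ almost everywhere on $\mathcal X$. For $\alpha>0$ one can take $\mu$ absolutely continuous and the bias asymptotic to $\gamma(x)h^\alpha$, with $\gamma\ne0$ almost everywhere.*

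Thus no number can be removed from the list in Theorem 3.1(a), and the list for $d=1$ is exact.

We next turn to the estimate itself. Consider bandwidths $h=h_n$ such that

$$n(1-h_{n+1}/h_n)\to\kappa\in(0,1/d),\tag{3.1}$$

for example $h_n=vn^{-\kappa}(\log n)^c$.

**THEOREM 3.3.** *Let $\mu$ be arbitrary and $EY^2<\infty$. For almost all $x\in\mathcal X$ the following holds for every sequence satisfying (3.1). If $(nh^d)^{1/2}(\hat m(x)-m(x))$ converges in distribution to a law other than $N(0,\sigma_0^2(x))$, then*

$$\kappa=\frac1{d+4l}\quad\text{for an integer }l\ge1.$$

*If $d=1$, then $\kappa=1/5$ or $\kappa=1/9$.*

The proofs are given in Section 4.

*Remark 1.* The null set in Theorem 3.3 does not depend on the bandwidths. They may therefore be chosen separately for each $x$, with full knowledge of the distribution. In particular, for no distribution with $EY^2<\infty$ does (1.1) hold with $\gamma\ne0$ on a subset of $\mathcal X$ of positive measure. When $\gamma(x)=0<\sigma_0(x)$, the absolute moments of the limit decrease strictly in $v$, and the selection rule has no solution. On the other hand, Theorem 3.2 and Lemma 2.1 give noncentral limits almost everywhere for $l=1,\ldots,d$, and for $\kappa=1/9$ on the line.

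*Remark 2.* Theorem 3.1 fails on the singular part of the design. Take the window kernel and any $\alpha>0$. Let $\mu$ be the average of the uniform laws on $[-1,1]^d$ and on $[-1,1]^{d-1}\times\{0\}$. Let $m(x)=|x_d|^{\alpha-1}$ for $x_d\ne0$, and $m(x)=0$ otherwise. At interior points with $x_d=0$, a set of $\mu$-measure $1/2$, the numerator and denominator of $m_h$ are asymptotic to positive multiples of $h^{d+\alpha-1}$ and $h^{d-1}$. The bias has order $\alpha$ there.

*Remark 3.* Regular variation cannot be weakened to the relation $m_h-m=h^{\alpha+o(1)}$. Take the window kernel, the uniform design on $(0,1)$, any $\alpha>0$, and

$$m=\sum_{j\ge2}2^{-j\alpha}I_{U_j},\qquad U_j=\bigcup_i\,[i2^{-j},(i+j^{-2})2^{-j}].$$

By the Borel–Cantelli lemma, almost every $x$ satisfies $\operatorname{dist}(x,U_j)>2^{-j}j^{-2}$ for all large $j$, and the finitely many other terms are constant near $x$. For small $h$, only terms with $2^{-j}<j^2h$ contribute to the bias, and their contributions are nonnegative. The term with $h/2<2^{-j}\le h$ gives a lower bound. Thus, almost everywhere and for small $h$,

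$$ch^\alpha|\log h|^{-2}\le m_h(x)-m(x)\le Ch^\alpha|\log h|^{2\alpha}.$$

The $h^2$ expansion for smooth $m$ and $f$ is classical (Rosenblatt (1969), Collomb (1977)). Nonclassical rates caused by isolated singularities appear in van Eeden (1985) and Pawlak (1991). Inverse and maxiset theorems, such as those of Shapiro (1968) and Bertin and Rivoirard (2009), concern norms of the bias, for which a continuum of rates occurs.

The closest result that we know of is due to Castro, Llorente and Nicolau (2018). They prove a law of the iterated logarithm for generalized differences of globally Hölder or Zygmund functions. For the uniform design and a function that is globally Hölder of order $\alpha<1$, for instance, it implies that $h^{-\alpha}(m_h-m)$ has a nonzero limit only on a null set. Theorem 3.1 requires no regularity of $m$, admits every design, and lets both the exponent and a slowly varying factor depend on $x$. By part (b), the orders above $2$ in Theorem 3.2 cannot be seen under a uniform design. The integrality statement is analogous to the theorem of Marstrand (1964) on densities of measures, which is not used here.

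For $d\ge2$ we do not decide which even orders above $2d$ occur. Nonradial kernels and kernels of unbounded support are not covered.

## 4. Proofs

PROOF OF THEOREM 3.1. We consider only Lebesgue points $x\in\mathcal X$ of $1$ and $m$. Put

$$\rho_x=(m-m(x))\mu,\qquad G_x(h)=K_h*\rho_x(x)=(m_h(x)-m(x))\,K_h*\mu(x).$$

Suppose that the bias has order $\alpha$ at $x$. By (2.2) and the uniform convergence theorem for regularly varying functions (Bingham *et al.* (1987), Theorem 1.2.1), there are numbers $B_t\ne0$ such that

$$G_x(st)/B_t\to s^\alpha\quad\text{in }L^1(J,ds)\text{ for every compact }J\subset(0,\infty).\tag{4.1}$$

We prove the theorem under the weaker hypothesis (4.1), since this is needed for Theorem 3.3.

For small $t$ we may take $B_t=\int_1^2G_x(st)ds\big/\int_1^2s^\alpha ds$, and then $B_{2t}/B_t\to2^\alpha$. Hence the set where (4.1) holds for some $\alpha$ is Borel, and $\alpha$ and $B_t$ are Borel functions on it. Since $G_x(h)\to0$, we have $\alpha\ge0$.

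*Step 1: Reduction to the torus.* Let $E$ be a set of positive measure on which (4.1) holds with $\alpha>0$. It suffices to establish the assertions on a subset of $E$ of positive measure, so we shrink $E$ freely.

We may assume that $E$ lies in the unit ball, after a translation, and that $\alpha\le k-1$ on $E$ for an integer $k\ge3$. We may also assume that, for all $x\in E$ and all dyadic $t\le t_0$, where $t_0<1$ is dyadic,

$$\int_1^2|G_x(st)|ds\le C|B_t|,\qquad 1\le B_{2t}/B_t\le2^{k-1/2}.\tag{4.2}$$

In particular $t^k=o(B_t)$.

Restrict $\mu$ and $m$ to $[-\pi,\pi)^d$ and extend them periodically. This does not change $G_x(h)$ for $x\in E$ and $h\le2$. Now $|\rho_x|(S_{x,h})\le C_xh^d$ for all $h>0$, so $G_x$ is bounded.

Take $\theta$ from Lemma 2.2 with $q=k+1$, and define

$$a_t=\theta_t*\mu,\qquad b_t=\theta_t*(m\mu),\qquad R_t=b_t/a_t,\qquad L=t^2\Delta.$$

Both $a_t$ and $b_t$ are trigonometric polynomials of degree at most $1/t$, so $R_t$ is tame. We often omit the subscript $t$. By (2.2), on $E$,

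$$a\to f,\qquad D^\beta a\to0\quad(\beta\ne0).\tag{4.3}$$

*Step 2: Transfer of the hypothesis.* By (2.3) and Fubini's theorem, for $x\in E$ and $j\le q$,

$$L^jb(x)-m(x)L^ja(x)=\int_0^\infty G_x(st)s^{d-1}w_j(s)\,ds.$$

Split the integral into the blocks $[2^i,2^{i+1}]$, $i\in Z$. By (4.2), a block with $2^it\le t_0$ contributes at most $C2^{-|i|/2}|B_t|$. The other blocks together contribute $O(t^q)=o(B_t)$. Applying (4.1) to each block and using dominated convergence, we get

$$(L^jb-mL^ja)/B_t\to e_j\quad\text{pointwise on }E,$$

where $e_j=e_j(\alpha(x))$. In particular $(R-m)/B_t\to e_0/f$.

We now eliminate $m$, which need not be smooth, by introducing the tame sequences

$$T_j=L^jb-RL^ja,\qquad Z_t=R_{2t}-R_t.$$

By (4.3), pointwise on $E$,

$$T_j/B_t\to e_j\quad(1\le j\le q),\qquad Z_t/B_t\to(2^\alpha-1)e_0/f>0.\tag{4.4}$$

So Lemma 2.3(c) applies. Shrink $E$ and $t_0$ once more so that $|Z_t|\le C|B_t|$ for $t\le t_0$. In the rest of the proof, limits and the symbols $o$ and $O$ refer to convergence and boundedness in measure on $E$.

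*Step 3: High derivatives of $R$.* We claim that

$$D^\beta R=O(B_t)\qquad\text{for }|\beta|\ge k.\tag{4.5}$$

Write $R_t=R_{2t_0}-\sum_{t\le s\le t_0}Z_s$, where $s$ is dyadic. Lemma 2.3(a) and (4.2) give

$$\frac{|D^\beta R_t|}{|B_t|}\le\frac{t^k|\partial^\beta R_{2t_0}|}{|B_t|}+C\sum_{t\le s\le t_0}(t/s)^{1/2}\Lambda_s,$$

with $\int\Lambda_s^p\le C$ for $p=1/(2|\beta|)$. The first term tends to zero. Since $p<1$, the integral of the $p$-th power of the sum is at most $C\sum_s(t/s)^{p/2}\le C'$. This proves (4.5).

*Step 4: The order is even.* For an operator $P$ let $\operatorname{ad}P=LP-PL$, and regard $R$ as a multiplication operator. For a function $g$,

$$\operatorname{ad}(gD^\beta)=(Lg)D^\beta+2\sum_i(D_ig)D_iD^\beta.$$

By induction, $\operatorname{ad}^kR$ is a fixed linear combination of operators $(D^\beta R)D^{\beta'}$ with $|\beta|\ge k$. Thus (4.3) and (4.5) yield

$$(\operatorname{ad}^kR)(La)=o(B_t).$$

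We compute the same expression in a second way. Since $RL^{j+1}a=L^{j+1}b-T_{j+1}$ and $\sum_j(-1)^j\binom kj=0$,

$$(\operatorname{ad}^kR)(La)=\sum_{j=0}^k(-1)^j\binom kjL^{k-j}(RL^{j+1}a)=-\sum_{j=0}^k(-1)^j\binom kjL^{k-j}T_{j+1}.$$

By (4.4) and Lemma 2.3(c), the terms of the last sum with $j<k$ are $o(B_t)$. Hence $T_{k+1}=o(B_t)$, so $e_{k+1}(\alpha(x))=0$ almost everywhere on $E$. As $2(k+1)>\alpha$, Lemma 2.2(c) shows that $\alpha$ is an even integer. This proves (a).

*Step 5: Restrictions on the even orders.* Put $V_j=L^ja/a$ and $D=(D_1,\ldots,D_d)$. For $j\ge1$, the sequence $V_j$ and all its $D$-derivatives tend to zero, by (4.3). Since $T_1=aLR+2DR\cdot Da$, the product rule gives

$$T_{j+1}-LT_j=L(RV_ja)-RL(V_ja)=V_jT_1+2a\,DR\cdot DV_j.$$

Both $LT_j$ and $V_jT_1$ are $o(B_t)$. Therefore

$$2a\,DR\cdot DV_j/B_t\to e_{j+1},\qquad1\le j\le k.\tag{4.6}$$

Let $d=1$ and $Q=a^2DR$, so that $DQ=aT_1=O(B_t)$. By (4.6), $Q\,DV_1/B_t$ converges, and Lemma 2.3(c) gives $D(Q\,DV_1)=o(B_t)$. Also $DQ\,DV_1=o(B_t)$. Hence $Q\,D^2V_1=o(B_t)$. Lemma 2.3(a), applied to $D^2V_1$, then gives $Q\,D^3V_1=o(B_t)$.

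With $g=Da/a$ we have $V_2=D^2V_1+2gDV_1+V_1^2$, while $g\to0$ and $Dg\to0$. Consequently

$$Q\,DV_2=Q\,D^3V_1+2g\,Q\,D^2V_1+2(Dg+V_1)\,Q\,DV_1=o(B_t).$$

By (4.6), $e_3=0$, and Lemma 2.2(b) gives $\alpha<6$.

Suppose that $X$ is uniform on an open set $\Omega$. We may assume $E\subset\Omega$. Hypothesis (4.1) is local, so before Step 1 we may replace $\mu$ by a constant multiple of $\lambda$ on all of $R^d$ and set $m=0$ outside $\Omega$. Then $a$ is constant and $V_1=0$. By (4.6), $e_2=0$, so $\alpha<4$. This proves (b).

Suppose that (c) fails. By (a), on some set $E$ of positive measure the $d+1$ biases have constant orders $4\le2l_1<\cdots<2l_{d+1}$, after relabelling. Carry out Steps 1 and 2 for all the functions with the same $\theta$, obtaining $R^{(i)}$ and $B_t^{(i)}$. The functions $a$ and $V_j$ are common to all of them. The $(d+1)\times(d+1)$ matrix

$$\left[\,2a\,DR^{(i)}\cdot DV_{l_j-1}\big/B_t^{(i)}\,\right]_{i,j}$$

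consists of inner products of vectors in $R^d$, so its determinant is zero. By (4.6) it converges to $[e_{l_j}(2l_i)]_{i,j}$. By Lemma 2.2(b), this matrix is triangular with positive diagonal, a contradiction. ∎

PROOF OF THEOREM 3.2. Taylor's formula and rotational symmetry give Pizzetti's expansion. Near a point where $m$ and the density $f$ are smooth,

$$K_h*(mf)-m\,K_h*f=\sum_{j=1}^lc_jh^{2j}\{\Delta^j(mf)-m\Delta^jf\}+O(h^{2l+2}),\tag{4.7}$$

where $c_j=\int K(u)|u|^{2j}du\big/\Delta^j(|u|^{2j})>0$.

*Order $2l$, where $1\le l\le d$.* Let $\omega_1,\ldots,\omega_l$ be the $l$-th roots of unity. On the unit ball take

$$m(x)=x_1\cdots x_l,\qquad f(x)=c\,\Re\exp\Big(\frac12\sum_{i=1}^l\omega_ix_i^2\Big).$$

The imaginary part of the exponent is at most $1/2$ in modulus. Hence $f>0$, and a suitable $c>0$ makes $f$ a density.

Here let $\operatorname{ad}P=\Delta P-P\Delta$. From $\operatorname{ad}x_i=2\partial_i$ and $\operatorname{ad}\partial_i=0$ we get

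$$\operatorname{ad}^jm=2^jj!\sum_{|I|=j}\ \prod_{i\notin I}x_i\prod_{i\in I}\partial_i,$$

where all indices range over $\{1,\ldots,l\}$. This operator multiplies the complex exponential by $2^jj!\,s_jm$, where $s_j$ is the $j$-th elementary symmetric function of the $\omega_i$. We have $s_j=0$ for $0<j<l$ and $s_l=(-1)^{l+1}$. These numbers are real, so $(\operatorname{ad}^jm)f=2^jj!\,s_jmf$.

The operator identity $m\Delta^j=\sum_i(-1)^i\binom ji\Delta^{j-i}\operatorname{ad}^im$ now shows that the braces in (4.7) vanish for $j<l$ and equal $2^ll!\,mf$ for $j=l$. Thus, inside the ball,

$$m_h(x)-m(x)=c_l2^ll!\,x_1\cdots x_l\,h^{2l}+O(h^{2l+2}).$$

*Order $4$ on the line.* Take $f(x)=cx^2$ and $m(x)=x^{-3}$ on $(1,2)$. The braces in (4.7) equal $0$ for $j=1$ and $24cx^{-5}$ for $j=2$.

*Order $0$.* We use a singular measure that is nearly uniform at each small scale, of the kind considered by Carleson (1967). Let $\tau$ be the weak limit of the Riesz products

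$$P_J(y)=\prod_{j=4}^J(1+j^{-1/2}\cos3^jy).$$

It is singular because the squares of the coefficients have an infinite sum (Zygmund (1959), Chapter V, Section 7).

Choose $J$ so that $3^{-J-1}<h\le3^{-J}$. We have $\sup|(\log P_J)'|=o(3^J)$, and $P_{J+k}/P_J\to1$ uniformly for fixed $k$. Moreover, $\tau$ is $P_{J+k}$ times a positive measure of period $2\pi3^{-J-k-1}$ and mean one. So, for every bounded interval $I$ and every $y$,

$$\frac{\tau(y+hI)}{hP_J(y)}=\lambda(I)+o(1)+O(3^{-k}).$$

As $k$ is arbitrary, the left side tends to $\lambda(I)$.

Let $\tau'$ be the product of $\tau$ with Lebesgue measure on $R^{d-1}$. Since $K$ is Riemann integrable, $K_{sh}*\tau'(x)/P_J(x_1)\to1$ for each $s>0$. Thus $K_h*\tau'(x)$ is positive for small $h$ and slowly varying.

Take $\mu$ proportional to $\lambda+\tau'$ on $(0,1)^d$, and let $m$ be the indicator of a $\lambda$-null set carrying $\tau'$. At almost all $x\in\mathcal X$ we have $m(x)=0$ and $K_h*\tau'(x)\to0$. For small $h$ the bias is $K_h*\tau'(x)/(1+K_h*\tau'(x))$, which has order $0$. ∎

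PROOF OF THEOREM 3.3. Take a Lebesgue point $x$ of $1$ and $m$ outside the null sets of Lemma 2.1 and of the proof of Theorem 3.1(a) and (b). These sets do not depend on the bandwidths.

Condition (3.1) implies that $h_n$ is eventually decreasing and that $h_k/h_n=(k/n)^{-\kappa+o(1)}$ as $k,n\to\infty$. In particular $h_n\to0$ and $\epsilon_n=(nh_n^d)^{-1/2}\to0$.

By Lemma 2.1, a limit law for $(\hat m(x)-m(x))/\epsilon_n$ can exist only if the constants $(m_{h_n}(x)-m(x))/\epsilon_n$ converge to some $\gamma$. The law is then $N(\gamma,\sigma_0^2(x))$. Our hypothesis therefore gives

$$G_x(h_n)/\epsilon_n\to\gamma f(x)\ne0.\tag{4.8}$$

It remains to pass from the sequence $h_n$ to all small bandwidths. Define $n(h)$ by $h_{n(h)+1}<h\le h_{n(h)}$, and put $\alpha=(1/\kappa-d)/2>0$. Uniformly for $s$ in a compact interval $J\subset(0,\infty)$,

$$\frac{h_{n(st)}}{st}\to1,\qquad\frac{n(st)}{n(t)}\to s^{-1/\kappa},\qquad\frac{\epsilon_{n(st)}}{\epsilon_{n(t)}}\to s^\alpha.\tag{4.9}$$

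The function $g(h)=h^dG_x(h)=\int H(|x-y|/h)\rho_x(dy)$ has total variation $O(t^d)$ on $(0,Ct]$, because $H$ has bounded variation. The points $h_n$ divide $tJ$ into intervals of length $O(t/n(t))$. Hence

$$\int_J|g(st)-g(h_{n(st)})|\,ds=O(t^d/n(t))=o(t^d\epsilon_{n(t)}).$$

Together with (4.8) and (4.9), this proves (4.1) with $B_t=\gamma f(x)\epsilon_{n(t)}$.

By the proof of Theorem 3.1, $\alpha=2l$ for an integer $l\ge1$, and $l\le2$ when $d=1$. Since $\kappa=1/(d+2\alpha)$, the theorem follows. ∎

## References

Bertin, K. and Rivoirard, V. (2009). Maxiset in sup-norm for kernel estimators, *TEST*, **18**, 475–496.

Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987). *Regular Variation*, Cambridge University Press, Cambridge.

Carleson, L. (1967). On mappings, conformal at the boundary, *J. Analyse Math.*, **19**, 1–13.

Castro, A. J., Llorente, J. G. and Nicolau, A. (2018). Oscillation of generalized differences of Hölder and Zygmund functions, *J. Geom. Anal.*, **28**; arXiv:1610.08155.

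Collomb, G. (1977). Quelques propriétés de la méthode du noyau pour l'estimation non paramétrique de la régression en un point fixé, *C. R. Acad. Sci. Paris Sér. A*, **285**, 289–292.

Garnett, J. B. (1981). *Bounded Analytic Functions*, Academic Press, New York.

Macintyre, A. J. and Fuchs, W. H. J. (1940). Inequalities for the logarithmic derivatives of a polynomial, *J. London Math. Soc.*, **15**, 162–168.

Marstrand, J. M. (1964). The $(\varphi,s)$ regular subsets of $n$-space, *Trans. Amer. Math. Soc.*, **113**, 369–392.

Pawlak, M. (1991). On the almost everywhere properties of the kernel regression estimate, *Ann. Inst. Statist. Math.*, **43**, 311–326.

Rosenblatt, M. (1969). Conditional probability density and regression estimates, *Multivariate Analysis II* (ed. P. R. Krishnaiah), 25–31, Academic Press, New York.

Shapiro, H. S. (1968). A Tauberian theorem related to approximation theory, *Acta Math.*, **120**, 279–292.

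van Eeden, C. (1985). Mean integrated squared error of kernel estimators when the density and its derivatives are not necessarily continuous, *Ann. Inst. Statist. Math.*, **37**, 461–472.

Zygmund, A. (1959). *Trigonometric Series*, 2nd ed., Cambridge University Press, Cambridge.
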